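# Identification and estimation of locally explosive Markov-switching AR(p) models with general ergodic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary autoregression of order $p$, centered or not, whose coefficients follow a hidden Markov chain with positive transition probabilities. The noise is independent of the chain, stationary, ergodic and non-degenerate, with a finite moment of order $q\ge2$. It need not be mixing or even uncorrelated. The regimes have distinct autoregressive coefficients, subject to an explicit condition that holds almost everywhere. Let $\kappa$ be the Kesten exponent of the coefficients, which is finite as soon as one regime is explosive. We prove that, among models of order $p$ with such a noise, the law of the observations determines the number of regimes, all the parameters and the whole law of the noise if and only if $\kappa\le q$. For $\kappa<q$ we estimate the number of regimes consistently, and the transition matrix and autoregressive coefficients at polynomial rates. The method uses decoded regime changes as instruments. If $\kappa<\infty$ and the noise has stretched exponential tails, the rate is $n^{-1/2}$ up to logarithmic factors, and the studentized estimators are asymptotically normal without any long-run variance estimation.

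**Keywords:** Weak AR models, Markov-switching models, Identifiability, Number of regimes, Kesten exponent, Instrumental variables, Asymptotic normality.

## 1. Introduction

Since Hamilton (1989), changes in regime have commonly been described by letting the coefficients of an autoregression follow a latent Markov chain. Let $(\Delta_t)_{t\in\mathbb Z}$ be such a chain, stationary on $\mathcal S=\{1,\dots,K\}$, with transition matrix $P=(p_{rs})$ and invariant law $\pi$. The observed process satisfies
$$X_t=\sum_{i=1}^p a_i(\Delta_t)X_{t-i}+f(\Delta_t)\eta_t,\qquad t\in\mathbb Z. \tag{1.1}$$
This autoregressive hidden Markov chain (ARHMC) model is called *strong* when the noise $(\eta_t)$ is i.i.d., and *weak* when it is only uncorrelated.

For strong models, likelihood theory is given by Francq and Roussignol (1998) and Douc et al. (2004). Identifiability of broad classes of hidden Markov and switching models is established by Alexandrovich et al. (2016), Gassiat et al. (2020), Balsells-Rodas et al. (2026) and Hulsman et al. (2026). These works assume serially independent noise.

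For weak models, Boubacar Maïnassara et al. (2026a, 2026b) fit the autocovariances and study a local root of the estimating equation. They assume a mixing noise, a known $K$, and a Jacobian of full rank. The last condition is an identification assumption, and it cannot hold when $K>p$ (Remark 1). A basic question therefore remains: once the noise has a dependence structure of its own, what prevents it from imitating the regimes?

We answer this question for non-degenerate ergodic noises that are independent of the chain and have $q$ finite moments. We assume positive transition probabilities, distinct regimes and a generic algebraic condition on the coefficients. The answer depends on the Kesten exponent $\kappa$ of (2.2), which involves only $P$ and the $a_i(s)$.

1. If $\kappa\le q$, the order $p$ is minimal and the representation of that order is unique. This includes $K$ and the law of the noise process. If $\kappa>q$, the same observations also come from a model with no switching (Theorem 1).
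2. If $\kappa<q$, then $K$, $P$ and the autoregressive coefficients have explicit consistent estimators, for any $K$ and $p$. If $\kappa<\infty$ and the noise has stretched exponential tails, the rate for $P$ and the coefficients is nearly $n^{-1/2}$, however long the memory of the noise (Theorem 2 and Corollary 1).
3. The estimator of $P$ is asymptotically normal with the usual multinomial covariance. If $q>\kappa+2$, the studentized autoregressive estimators are asymptotically normal as well (Theorem 3).

The positive results need $\kappa<\infty$. This holds when a regime, or a finite succession of regimes, is explosive. Such regimes are compatible with stationarity (Francq and Zakoïan, 2001) and are the object of switching models for bubbles (Hall et al., 1999).

The proofs rest on two observations. Changing a single regime perturbs the trajectory in a way that the later noise cannot undo, so the chain produces large excursions whatever the noise. During an excursion the regimes can be read without error, and they then act as randomized treatments applied to a fixed noise sequence.

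Several ingredients have precedents. Power tails go back to Kesten (1973) and Goldie (1991). For Markov coefficients they are due to de Saporta (2005) and Roitershtein (2007), with i.i.d. or Markov-modulated noise. The closest statistical work is Drees et al. (2015), who estimate the law of the multiplier from ratios of successive extremes, under mixing, continuity and bias conditions. Our first step is the bounded-error criterion of Bemporad et al. (2005). Goldenshluger and Polyak (1993) showed that *observed* random regressors allow estimation under arbitrary noise. Here the random design is hidden.

Section 2 gives the assumptions and the results for the centered model, and Section 3 treats the non-centered one. Section 4 contains an example and Section 5 concludes. All proofs are in Section 6.

## 2. Parametrization and assumptions

Write $a(s)=(a_1(s),\dots,a_p(s))'$, $\phi_s(z)=1-\sum_i a_i(s)z^i$ and $\underline X_t=(X_t,\dots,X_{t-p+1})'$. Let $A(s)$ be the companion matrix with first row $a(s)'$, and let $e_1=(1,0,\dots,0)'$. Then
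$$\underline X_t=A(\Delta_t)\underline X_{t-1}+f(\Delta_t)\eta_te_1 .$$
Put $\Pi_{t,j}=A(\Delta_t)\cdots A(\Delta_{j+1})$, $\Pi_{t,t}=I$ and $\Pi_k=\Pi_{0,-k}$. For a word $w=s_1\dots s_k$ over $\mathcal S$, put $A_w=A(s_k)\cdots A(s_1)$. The word $s^k$ repeats $s$ exactly $k$ times. Vector norms are Euclidean and matrix norms are the induced ones.

For $q\ge2$, let $\mathcal W_q$ be the class of strictly stationary ergodic sequences such that $\mathbb E\eta_0=0$, $\mathbb E\eta_0^2=1$, $\mathbb E|\eta_0|^q<\infty$, and the covariance matrix of $(\eta_1,\dots,\eta_k)$ is nonsingular for every $k$. It contains every standardized ergodic weak white noise with $q$ moments.

- $(\mathbf A_1)$ All $p_{rs}$ are positive. The noise belongs to $\mathcal W_q$ and is independent of the chain.
- $(\mathbf A_2)$ The vectors $a(s)$ are distinct, $f>0$, and the Lyapunov exponent $\gamma=\lim_k k^{-1}\mathbb E\log\|\Pi_k\|$ is negative.
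- $(\mathbf A_3)$ We have $a_p(s)\neq0$ for all $s$. There are two regimes, say 1 and 2, such that $a_p(1)\ne-a_p(2)$, the polynomials $\phi_1,\phi_2$ are coprime, and there is no $d\ge2$ for which both are polynomials in $z^d$.

For $K\ge2$, Assumption $(\mathbf A_3)$ excludes only a Lebesgue-null set of coefficients. Under $(\mathbf A_1)$ and $(\mathbf A_2)$, the unique stationary solution is (Bougerol and Picard, 1992, Theorem 1.1)
$$\underline X_t=\sum_{k\ge0}\Pi_{t,t-k}\,e_1f(\Delta_{t-k})\eta_{t-k}. \tag{2.1}$$
The Kesten exponent is
$$\kappa=\inf\{x>0:\Lambda(x)\ge0\}\in(0,\infty],\qquad \Lambda(x)=\lim_{k\to\infty}\frac1k\log\mathbb E\|\Pi_k\|^x. \tag{2.2}$$
It is finite if some $A_w$ has spectral radius above 1, as one sees by repeating the word $w$. For $p=1$, $e^{\Lambda(x)}$ is the spectral radius of $(p_{rs}|a_1(s)|^x)_{r,s}$.

### 2.1. Identification of Model (1.1)

A *$q$-representation* of a process is a model (1.1) that satisfies $(\mathbf A_1)$ and $(\mathbf A_2)$ and whose solution has the law of that process. Its order and its number of regimes are arbitrary, and one regime is allowed.

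**Theorem 1.** *Assume $(\mathbf A_1)$–$(\mathbf A_3)$.*

*(i) Let $\kappa\le q$. Every $q$-representation of $(X_t)$ has order at least $p$. If it has order $p$, or if it satisfies $(\mathbf A_3)$, then up to a relabelling of the regimes it has the same $p$, $K$, $a$, $f$ and $P$, and its noise process has the same law.*

*(ii) Let $\kappa>q$. For every $\alpha\in\mathbb R^p$ with $1-\sum_i\alpha_iz^i\ne0$ on $|z|\le1$, the process $(X_t)$ has a one-regime $q$-representation with coefficients $\alpha$. If $(\eta_t)$ is uncorrelated, $(X_t)$ is also a causal invertible ARMA process driven by an uncorrelated noise in $\mathcal W_q$.*

This theorem is proved in Section 6.2.

**Remark 1.** Suppose that the noise is uncorrelated and $\kappa>2$. The vectors $v_h(s)=\mathbb E[\underline X_hX_0\mathbf 1\{\Delta_h=s\}]$ satisfy
$$v_{h+1}(s)=A(s)\sum_r p_{rs}v_h(r),\qquad h\ge0. \tag{2.3}$$
The autocovariances therefore obey a linear recursion of order $Kp$, as in Francq and Zakoïan (2001) and Zhang and Stine (2001). They depend on the $K^2+Kp$ parameters only through $2Kp$ smooth functions, namely the coefficients and initial values of this recursion. Their Jacobian thus never has full column rank when $K>p$. Our results place no such restriction on $K$.

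### 2.2. Parameter estimation

We observe $X_t$ for $-n-p<t\le n$. The first half of the sample gives pilot estimates and the second half refines them. Choose a sequence $b_n\ge1$, meant to bound the noise, and a sequence $\lambda_n\to\infty$ with $\lambda_n\le\log n$. Put $u_n=\lambda_nb_n$. Any undefined quantity below is set to zero.

**Step 1: number of regimes.** Let $\hat K$ be the least $k$ for which there are vectors $\tilde a(1),\dots,\tilde a(k)\in\mathbb R^p$ with
$$\min_{s\le k}|X_t-\tilde a(s)'\underline X_{t-1}|\le b_n\qquad\text{for all }-n<t\le0. \tag{2.4}$$
Choose such vectors measurably from the first half of the sample. A tilde marks any object computed with $\tilde a$ in place of $a$. For $t>0$, the decoded regime $\tilde\Delta_t$ minimizes $|X_t-\tilde a(s)'\underline X_{t-1}|$ over $s$.

**Step 2: readable windows.** Put $L=3p+3$, $\chi(y)=\min\{1,(y-1)_+\}$ and
$$D(x)=\min\{|(a(s)-a(s'))'A_wx|:\ s\ne s',\ 0\le|w|<L\}.$$
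The window $t+1,\dots,t+L$ receives the weight
$$\omega_t=\chi\big(\tilde D(\underline X_t)/u_n\big)\,\chi\big(2\lambda_nu_n/|\underline X_t|\big),$$
which is known before the window starts. Sums over $t$ run over the set $\mathcal T=\{jL+\lfloor\sqrt j\rfloor:j\ge0\}\cap[0,n-L]$. The windows are then disjoint, and the drift $\lfloor\sqrt j\rfloor$ prevents resonance with a periodic noise.

**Step 3: transition matrix.** With $I_t(r)=\omega_t\mathbf 1\{\tilde\Delta_{t+1}=r\}$, put
$$\hat p_{rs}=\frac{\sum_t I_t(r)\mathbf 1\{\tilde\Delta_{t+2}=s\}}{\sum_t I_t(r)},\qquad \hat n_r=\frac{(\sum_t I_t(r))^2}{\sum_t I_t(r)^2}.$$

**Step 4: autoregressive coefficients.** Fix $s$, and put $G_v=A(s)^pA_vA(s)$ for $v\in\mathcal S^p$. If the decoded word of the window has the form
$$s\;V\;s^{p+1}\;V^\circ\;s,\qquad V,V^\circ\in\mathcal S^p, \tag{2.5}$$
define the instrument $h_t=\omega_t(\tilde G_V-\tilde G_{V^\circ})\underline X_t/|\underline X_t|^2$. Otherwise put $h_t=0$. The word $V$ moves the regressor $\underline X_{t+2p+1}$, while $V^\circ$ is an independent copy that centers the instrument. Let
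$$\hat H=\sum_t h_t\underline X_{t+2p+1}',\qquad \hat a(s)=\hat H^{-1}\sum_t h_tX_{t+2p+2},\qquad \hat\Omega_s=\hat H^{-1}\Big(\sum_t h_th_t'\hat\varepsilon_t^2\Big)(\hat H')^{-1},$$
where $\hat\varepsilon_t=X_{t+2p+2}-\hat a(s)'\underline X_{t+2p+1}$.

**Step 5: volatilities.** Fix a label $r$, and let $w$ be a word of length $p+1$ ending in $s$. Let $\hat\mu(w)$ and $\hat v(w)$ be the weighted mean and variance of $X_{t+p+2}-\hat a(s)'\underline X_{t+p+1}$, with weights $\omega_t\mathbf 1\{\tilde\Delta_{t+1}\dots\tilde\Delta_{t+p+2}=rw\}$.

### 2.3. Asymptotic properties

For $j\ge0$ consider the condition

- $(\mathbf B_j)$ We have $\kappa<q$, $\max_{1\le t\le n}|\eta_t|=o_{\mathbb P}(b_n)$, and $b_n^{\kappa+j}=O(n^{1-\delta})$ for some $\delta>0$.

The choice $b_n=n^{1/q}$ satisfies $(\mathbf B_j)$ whenever $q>\kappa+j$. The number of readable windows will be of order
$$N_n=n\,u_n^{-\kappa}.$$
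The estimators do not use $\kappa$.

**Theorem 2.** *Assume $(\mathbf A_1)$–$(\mathbf A_3)$ and $(\mathbf B_0)$. Then $\mathbb P(\hat K=K)\to1$ and, after relabelling,*
$$\hat p_{rs}-p_{rs}=O_{\mathbb P}(N_n^{-1/2}),\qquad \hat a(s)-a(s)=o_{\mathbb P}(N_n^{-1/2}).$$
*Under $(\mathbf B_4)$ we also have*
$$\hat v(s^{p+1})/\hat v(1^{p+1})=f(s)^2/f(1)^2+O_{\mathbb P}(u_n^2N_n^{-1/2}).$$

**Theorem 3.** *Assume $(\mathbf A_1)$–$(\mathbf A_3)$ and $(\mathbf B_0)$, and use the same labels. With $p_r=(p_{r1},\dots,p_{rK})'$,*
$$\sqrt{\hat n_r}\,(\hat p_r-p_r)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\operatorname{diag}(p_r)-p_rp_r'\big).$$
*Under $(\mathbf B_2)$, for every nonzero $z\in\mathbb R^p$,*
$$\frac{z'(\hat a(s)-a(s))}{(z'\hat\Omega_sz)^{1/2}}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

These theorems are proved in Sections 6.3–6.5. Substituting two choices of $b_n$ gives the following rates.

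**Corollary 1.** *Assume $(\mathbf A_1)$–$(\mathbf A_3)$.*

*(i) If $\kappa<q$ and $b_n=n^{1/q}$, then $P$ and $a$ are estimated at the rate $n^{-(1-\kappa/q)/2}\lambda_n^{\kappa/2}$.*

*(ii) Suppose that $\kappa<\infty$ and $\mathbb E\exp(|\eta_0|^\nu)<\infty$ for some $\nu>0$, and take $b_n=(\log n)^{2/\nu}$. Then all conclusions of Theorems 2 and 3 hold, and every error in Theorem 2 is $O_{\mathbb P}(n^{-1/2}(\log n)^C)$ for some $C$.*

In (ii), the choice $b_n=\exp\{(\log\log n)^2\}$ needs no knowledge of $\nu$ and gives the rate $n^{-1/2+o(1)}$. For $P$, the exponent $1/2$ is the one obtained when the chain is observed.

## 3. The non-centered ARHMC(p) model

We now let the level switch as well:
$$Y_t-m(\Delta_t)=\sum_{i=1}^p a_i(\Delta_t)\{Y_{t-i}-m(\Delta_{t-i})\}+f(\Delta_t)\eta_t. \tag{3.1}$$
Thus $Y_t=X_t+m(\Delta_t)$. Representations now have the form (3.1), and the estimators are computed from $Y$ by the same formulas.

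**Theorem 4.** *Theorems 1–3 and Corollary 1 hold for (3.1) under the same assumptions. In Theorem 1(i) the function $m$ is also identified, and in Theorem 1(ii) the linear models have mean $\mathbb EY_0$. Under $(\mathbf A_1)$–$(\mathbf A_3)$ and $(\mathbf B_2)$,*
$$\frac{\hat\mu(s^{p+1})-\hat\mu(s's^p)}{\hat a_p(s)}=m(s')-m(s)+O_{\mathbb P}(u_nN_n^{-1/2}).$$

Section 6 is written for (3.1), so it proves this theorem along with the others.

## 4. An illustration

Take $p=1$, $K=2$, $a(1)=2$ and $a(2)=-1/4$, and let both rows of $P$ equal $(1/9,8/9)$. Then $\kappa$ solves $2^\kappa+8\cdot4^{-\kappa}=9$, so
$$\kappa=\log_2(4+2\sqrt6)\approx3.15.$$
Let the noise be uncorrelated. Since $\mathbb Ea(\Delta_0)=0$ and $\mathbb Ea(\Delta_0)^2=1/2$, the process $(X_t)$ is itself a weak white noise. Its autocovariances show no trace of the regimes.

For $2\le q<\kappa$, the process is also a one-regime model with coefficient zero and an uncorrelated noise in $\mathcal W_q$. The threshold in Theorem 1 therefore cannot be lowered in general, even among weak ARHMC models.

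If noises are required to have four moments, Theorem 1 identifies the model. Corollary 1(ii) applies, for example, to the noises $w_t$, $w_tw_{t-1}$ and $w_t^2w_{t-1}/\sqrt3$ simulated by Boubacar Maïnassara et al. (2026b), where the $w_t$ are i.i.d. standard normal. It applies equally to long-memory fractional Gaussian noise.

## 5. Conclusion

Under $(\mathbf A_1)$–$(\mathbf A_3)$, switching can be separated from a general ergodic noise with $q$ moments exactly when $\kappa\le q$. When $\kappa$ is finite and the noise has stretched exponential tails, unknown serial dependence costs at most a logarithmic factor relative to the rate $n^{-1/2}$.

The results have limits. We give no estimator when $\kappa\ge q$, which includes uniformly contracting models. The common scale of $f$ and the common level of $m$ are identified, but we estimate only ratios and differences. We do not claim that the rate in Corollary 1(i) is optimal. Finally, Step 1 is a combinatorial problem and Step 4 uses only a fraction of the readable windows, so finite-sample performance remains to be studied.

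## 6. Proofs

### 6.1. Preliminary lemmas

Assumptions $(\mathbf A_1)$–$(\mathbf A_3)$ are in force. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. Let $\mathcal G_t$ be generated by the *entire* noise sequence and by $(\Delta_j)_{j\le t}$. Then $Y_t$ is $\mathcal G_t$-measurable, and $(\Delta_t)$ is Markov for this filtration. We write $\mathbb P_0$ and $\mathbb E_0$ for conditioning on $\mathcal G_0$.

Since $c\pi_s\le p_{rs}\le C\pi_s$, the past $\Delta^-=(\Delta_j)_{j\le t}$ and the future $\Delta^+=(\Delta_j)_{j>t}$ satisfy
$$c\,\mathbb P_{\Delta^-}\otimes\mathbb P_{\Delta^+}\le\mathbb P_{(\Delta^-,\Delta^+)}\le C\,\mathbb P_{\Delta^-}\otimes\mathbb P_{\Delta^+}. \tag{6.1}$$
Hence $C\,\mathbb E\|\Pi_k\|^x$ is submultiplicative in $k$, and $\Lambda$ exists. It is finite and convex, with $\Lambda(0)=0$.

For fixed $y>0$ we have $\|\Pi_k\|^{y/k}\to e^{y\gamma}$ almost surely and boundedly. Taking $y$ and then $k$ large gives $C\,\mathbb E\|\Pi_k\|^{y/k}<1$, so $\Lambda(y/k)<0$. Thus $\kappa>0$, $\Lambda<0$ on $(0,\kappa)$, and $\Lambda(\kappa)=0$ if $\kappa<\infty$. We fix $0<\beta<\min(1,\kappa)$, so that $\mathbb E\|\Pi_k\|^\beta\le C\rho^k$.

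The true residual is
$$R_t=Y_t-a(\Delta_t)'\underline Y_{t-1}=\mu(\Delta_{t-p}\dots\Delta_t)+f(\Delta_t)\eta_t,$$
where $\mu(s_0\dots s_p)=m(s_p)-\sum_ia_i(s_p)m(s_{p-i})$. It satisfies $|R_t|\le C_R(1+|\eta_t|)$ for a constant $C_R$, and
$$|\underline Y_{t+k}-\Pi_{t+k,t}\underline Y_t|\le C_k\max_{1\le j\le k}|R_{t+j}|. \tag{6.2}$$

The first lemma says that the chain can steer any vector away from finitely many hyperplanes. As in Beukers and Heckman (1989), we exploit the fact that two companion matrices differ by a matrix of rank one. Only regimes 1 and 2 are used.

**Lemma 1.** *For every $J\ge1$ there are $\ell$ and $c>0$ with the following property. For all $x,v_1,\dots,v_J\in\mathbb R^p$, some $w\in\{1,2\}^\ell$ satisfies $|v_i'A_wx|\ge c|v_i||x|$ for all $i$.*

**Proof.** Put $A=A(1)$ and $g=a(2)-a(1)$, so that $A(2)=A+e_1g'$. For $j\in\mathbb Z$ let $y_j=A^{-j-1}e_1$, $z_j'=g'A^j$ and $Q_j=y_jz_j'$.

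We first show that the $Q_j$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^p$. Any $p$ consecutive $y_j$ form a basis, because $e_1$ is cyclic for $A$. The $z_j$ also span $\mathbb R^p$. Otherwise $A$ and $A(2)$ would agree on a nonzero invariant subspace and share an eigenvalue, contradicting coprimality.

Put $\theta_k=z_{j+k}'y_j=g'A^{k-1}e_1$. The matrix determinant lemma gives
$$\phi_2(z)/\phi_1(z)=1-\sum_{k\ge1}\theta_kz^k .$$
If the set $\{k\ge1:\theta_k\ne0\}$ had greatest common divisor $d\ge2$, this ratio would be invariant under $z\mapsto e^{2\pi i/d}z$. By coprimality both polynomials would be invariant, which $(\mathbf A_3)$ excludes. So every large integer is a sum of elements of this set.

A nonzero invariant subspace contains some $y_j$. It then contains $y_{j+k}$ whenever $\theta_k\ne0$, hence $y_i$ for all large $i$. It is therefore $\mathbb R^p$.

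Next let $\mathcal L_\ell$ be the linear span of the tensor powers $(A^{-\ell}A_w)^{\otimes J}$, $w\in\{1,2\}^\ell$. Appending the letter 1 shows that these spaces increase. Fix $\ell$ from which on they all equal one space $\mathcal L$. Let $\sigma(M)=(A^{-1})^{\otimes J}MA^{\otimes J}$. Prepending the letter 1 or 2 gives
$$\sigma\mathcal L\subset\mathcal L,\qquad(\sigma\mathcal L)(I+Q_0)^{\otimes J}\subset\mathcal L .$$
By dimension, $\sigma\mathcal L=\mathcal L$. Applying $\sigma^j$ yields $\mathcal L(I+Q_j)^{\otimes J}\subset\mathcal L$ for all $j$.

With $r=\det(I+Q_j)=a_p(2)/a_p(1)$, we have $(I+Q_j)^k=I+(1+r+\dots+r^{k-1})Q_j$. Since $r\notin\{0,-1\}$, the coefficient takes infinitely many values. By polynomial interpolation, $\mathcal L(I+tQ_j)^{\otimes J}\subset\mathcal L$ for every real $t$. So $\mathcal L$ contains $M^{\otimes J}$ for every finite product $M$ of matrices $I+tQ_j$.

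Let $x$ and the $v_i$ be nonzero. The vectors $Mx$ span a subspace invariant under all $Q_j$, hence $\mathbb R^p$. For each $i$ there is thus a product $M_i$ with $v_i'M_ix\ne0$. In $M=M_1\cdots M_J$, regard all the coefficients $t$ as free variables. Each $v_i'Mx$ is a nonzero polynomial, so $\prod_iv_i'Mx\ne0$ for some values.

This product is a linear form in $M^{\otimes J}$. It is therefore nonzero at some generator of $\mathcal L_\ell$. Replacing $v_i$ by $(A^\ell)'v_i$, we get $\max_w\min_i|v_i'A_wx|>0$. Compactness of the unit sphere makes the bound uniform. ∎

Put $\tau_u=\inf\{k\ge0:\|\Pi_k\|>u\}$ and $S=\sum_{k\ge0}\|\Pi_k\|$. The next proof begins with a quasi-multiplicativity argument as in Feng (2009).

**Lemma 2.** *If $\kappa<\infty$, then for all $u\ge1$,*
$$\mathbb P(\tau_u\le C\log 2u)\ge cu^{-\kappa},\qquad \mathbb P(S>u)\le Cu^{-\kappa}.$$

**Proof.** Let $\varphi_k=\mathbb E\|\Pi_k\|^\kappa$. Apply Lemma 1 with $J=1$ to leading singular vectors. For any matrices $M_1,M_2$, it gives a word of length $\ell$ with $\|M_1A_wM_2\|\ge c\|M_1\|\|M_2\|$. Hence
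$$\|M\|^\kappa\varphi_k\ge\mathbb E\|M\Pi_k\|^\kappa\ge c\,\mathbb E\|M\Pi_{k+\ell}\|^\kappa\ge c\|M\|^\kappa\varphi_k .$$
With (6.1), this yields $c\varphi_j\varphi_k\le\varphi_{j+k}\le C\varphi_j\varphi_k$. Since $\Lambda(\kappa)=0$, Fekete's lemma gives $c\le\varphi_k\le C$.

On $\{\tau_u=j\}$ we have $u<\|\Pi_j\|\le Cu$. Summing over $j\le k$ and using the same inequalities,
$$cu^\kappa\,\mathbb P(\tau_u\le k)\le\mathbb E[\|\Pi_k\|^\kappa;\tau_u\le k]\le Cu^\kappa\,\mathbb P(\tau_u\le k).$$
Thus $\mathbb P(\tau_u<\infty)\le Cu^{-\kappa}$. Also $\mathbb E[\|\Pi_k\|^\kappa;\tau_u>k]\le Cu^{\kappa-\beta}\rho^k$, which is at most $\varphi_k/2$ for some $k\le C\log2u$. This proves the first claim.

Let $\nu_u=\#\{k:\|\Pi_k\|>u\}$ and fix $r>\max(1,\kappa)$. For $u\le1$ we have $\mathbb P(\nu_u>k)\le Cu^{-\beta}\rho^k$, so $\mathbb E\nu_u^r\le Cu^{-\kappa}$. For $u\ge1$, on $\{\tau_u=j\}$,
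$$\nu_u\le\#\{k\ge j:\|\Pi_{-j,-k}\|>c\}.$$
By (6.1), $\mathbb E\nu_u^r\le C\,\mathbb P(\tau_u<\infty)\le Cu^{-\kappa}$ in this case too.

On $\{\tau_u=\infty\}$ we have $S\le\sum_{j\ge1}2^{1-j}u\,\nu_{2^{-j}u}$. The right side has $L^r$ norm at most $Cu^{1-\kappa/r}$. Markov's inequality gives the second claim. ∎

Let $\bar\eta=S^{-1}\sum_k\|\Pi_k\|(1+|\eta_{-k}|)\ge1$. Given the chain, this is a convex combination of identically distributed variables. By (2.1) and Jensen's inequality, for every nonnegative convex $\Phi$,
$$|\underline Y_0|\le CS\bar\eta,\qquad\mathbb E[\Phi(\bar\eta)\mid\Delta]\le\mathbb E\Phi(1+|\eta_0|). \tag{6.3}$$

**Lemma 3.** *If $q<\kappa$, then $Y_0\in L^q$. If $q>\kappa$, then $\mathbb P(|\underline Y_0|>u)\le Cu^{-\kappa}$ for all $u>0$.*

**Proof.** In the first case $\Lambda(q)<0$, so $S\in L^q$ and (6.3) applies. In the second case, (6.3) bounds the probability by $\mathbb E\min\{1,C(S/u)^q\}$, and Lemma 2 applies. ∎

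For a lower bound we compare trajectories that share the same noise. Fix a date $j$. Let $(x_t)$ equal $(X_t)$ up to time $j$ and follow regime 1 afterwards, with the true noise. Using regime 2 at a single date $t>j$ changes the state at that date by $d_te_1$, where
$$d_t=f(2)\eta_t-\phi_2(B)x_t$$
and $B$ is the backshift operator. Since $\phi_1(B)x_t=f(1)\eta_t$ for $t>j$,
$$\phi_1(B)d_t=\zeta_t:=\{f(2)\phi_1(B)-f(1)\phi_2(B)\}\eta_t,\qquad t>j+p. \tag{6.4}$$
The polynomial in braces is nonzero, so $\mathbb P(\zeta_0\ne0)>0$ by the definition of $\mathcal W_q$. This comparison plays the role of the symmetrization inequality in Goldie (1991).

**Lemma 4.** *Let $\kappa<\infty$ and $\epsilon>0$. There are $c_\epsilon,C_\epsilon>0$ such that, for all $u\ge1$ and $k\ge C_\epsilon\log2u$, the inequality*
$$\mathbb P(|\underline Y_0|>u\mid\mathcal G_{-k})\ge c_\epsilon u^{-\kappa}$$
*holds with probability at least $1-\epsilon$. In particular, $\mathbb P(|\underline Y_0|>u)\ge cu^{-\kappa}$ for $u\ge1$.*

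**Proof.** By ergodicity, there is $T>p$ such that the events
$$E_j=\Big\{\max_{j+p<t\le j+T}|\zeta_t|\ge1/T\Big\}$$
have probability at least $1-\epsilon/2$. On $E_j$, (6.4) gives $|d_t|\ge c_\epsilon$ for some $t\in(j,j+T]$. Since $A(1)$ is invertible, there are two words $w,w^*$ of length $T$ that lead from $\underline X_j$ to states differing by a vector $x$ with $|x|\ge c_\epsilon$.

Take $\ell$ from Lemma 1 with $J=1$. For $i\ge0$, put $j=-i-T-\ell$. Condition on the noise and on all regimes outside $(j,-i]$. This fixes $E_j$, $x$, $\Pi_i$ and the events $\{\tau_U=i\}$, $U\ge1$.

On $E_j$, choose a word $v$ of length $\ell$ with $|\Pi_iA_vx|\ge c_\epsilon\|\Pi_i\|$. Imposing $wv$ or $w^*v$ on $(j,-i]$ gives two values of $\underline X_0$ whose difference is exactly $\Pi_iA_vx$, because the noise terms cancel. One of the two values has norm at least $c_\epsilon\|\Pi_i\|$. Each of the two words has conditional probability at least $c_\epsilon$.

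Let $U=C_\epsilon u$, with $C_\epsilon$ so large that $|\underline X_0|\ge c_\epsilon U$ implies $|\underline Y_0|>u$. The events $\{\tau_U=i\}$ are disjoint. By (6.1), for $k\ge C\log2U+T+\ell$,
$$\mathbb P(|\underline Y_0|>u\mid\mathcal G_{-k})\ge c_\epsilon\sum_{i\le C\log2U}\mathbb P(\tau_U=i)\,\mathbf 1_{E_{-i-T-\ell}} .$$
By Markov's inequality, the sum is at least $\frac12\mathbb P(\tau_U\le C\log2U)$ with probability at least $1-\epsilon$. Lemma 2 concludes. ∎

### 6.2. Proof of Theorem 1

**Part (i).** By Lemma 4, $Y_0\notin L^q$.

*Step 1: the autoregressive coefficients.* Consider any $q$-representation of order $p$ containing two regimes to which Lemma 1 applies. We claim that, for a finite nonempty set $\mathcal A\subset\mathbb R^p$,
$$Z_t:=\min_{\alpha\in\mathcal A}|Y_t-\alpha'\underline Y_{t-1}|\in L^q\quad\Longleftrightarrow\quad\{a(s):s\in\mathcal S\}\subset\mathcal A. \tag{6.5}$$
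If the inclusion holds, then $Z_t\le|R_t|$. This direction is valid for every $q$-representation.

Suppose instead that $a(s)\notin\mathcal A$. Apply Lemma 1 to $x=\underline Y_0$ and the vectors $a(s)-\alpha$, $\alpha\in\mathcal A$. Let $E$ be the event that the chain follows the resulting word and then visits $s$. We have $\mathbb P_0(E)\ge c$. By (6.2), on $E$,
$$|\underline Y_0|\le C\Big(Z_{\ell+1}+\max_{1\le j\le\ell+1}|R_j|\Big).$$
So $Z_t\in L^q$ would imply $Y_0\in L^q$. This proves (6.5).

Now take a second $q$-representation, of order $p^*\le p$. Pad its coefficient vectors with zeros to obtain $\mathcal A^*\subset\mathbb R^p$. By (6.5), $\mathcal A^*$ contains every $a(s)$. Hence $p^*=p$, and the second representation contains regimes 1 and 2. Applying (6.5) to it gives the reverse inclusion.

If the second representation satisfies $(\mathbf A_3)$, the same argument with the roles exchanged excludes $p^*>p$. We may therefore assume that both representations have the same $p$, $K$ and $a$. Both then satisfy $(\mathbf A_3)$, and by Lemma 3 both have Kesten exponent at most $q$. Steps 2–4 apply to each of them.

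*Step 2: large values do not make the noise atypical.* Let $\mathbb Q_u$ have density proportional to $W_u=\min(|\underline Y_0|,u)^q$. Since $\mathbb EW_u\to\infty$, we have $|\underline Y_0|\to\infty$ in $\mathbb Q_u$-probability as $u\to\infty$.

Lemmas 2 and 4 give $\mathbb E\min(S,u)^q\le C\,\mathbb EW_u$ for $u\ge2$. By (6.3), $W_u\le C\min(S,u)^q\bar\eta^q$. For an event $E\in\sigma(\eta)$ and $y>0$, use $\bar\eta^q\mathbf 1_E\le y\mathbf 1_E+(\bar\eta^q-y)_+$. Independence and (6.3) yield
$$\sup_{u\ge2}\mathbb Q_u(E)\le C\big\{y\,\mathbb P(E)+\mathbb E\big((1+|\eta_0|)^q-y\big)_+\big\}. \tag{6.6}$$
The left side therefore tends to zero with $\mathbb P(E)$. In particular, each $R_t$ is tight under $(\mathbb Q_u)$.

*Step 3: most regimes can be read.* Let $\check\Delta_t$ minimize $|Y_t-a(s)'\underline Y_{t-1}|$, and let $\check R_t$ be the corresponding residual. Let $u\to\infty$ along a sequence, common to both representations, on which $(\Delta_0,\underline Y_0/|\underline Y_0|)$ converges in law under $\mathbb Q_u$.

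The density of $\mathbb Q_u$ is $\mathcal G_0$-measurable, so the transitions after time 0 are unchanged. By (6.2) and invertibility, $|\underline Y_t|\to\infty$ in probability for each $t\ge0$. Moreover $(\Delta_t,\underline Y_t/|\underline Y_t|)$ converges in law to a Markov chain $(\Delta_t,\Theta_t)$, where
$$\Theta_t=A(\Delta_t)\Theta_{t-1}/|A(\Delta_t)\Theta_{t-1}|.$$
Let $\mathcal H$ be the union of the hyperplanes $(a(s)-a(s'))^\perp$, $s\ne s'$. A decoding error at time $t+1$ forces $|(a(s)-a(s'))'\underline Y_t|\le2|R_{t+1}|$ for some $s\ne s'$. Therefore
$$\limsup_u\mathbb Q_u(\check\Delta_{t+1}\ne\Delta_{t+1})\le\mathbb P(\Theta_t\in\mathcal H).$$

No invariant law of $(\Delta_t,\Theta_t)$ charges a proper subspace. To see this we follow Furstenberg (1963). Let $\nu_s$ be the conditional law of $\Theta$ given $\Delta=s$. For every subspace $V$,
$$\nu_s(V)=\sum_r\frac{\pi_rp_{rs}}{\pi_s}\,\nu_r(A(s)^{-1}V).$$
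Let $d$ be the least dimension of a subspace charged by some $\nu_s$. Distinct subspaces of dimension $d$ meet in null sets. Among such subspaces, $\nu_s(V)$ therefore attains its maximum at finitely many pairs $(s,V)$.

If $(s,V)$ is maximal, so is $(r,A(s)^{-1}V)$ for every $r$. The subspaces that are maximal for every $r$ thus form a finite nonempty family, which each $A(s)$ permutes. Lemma 1 forces $d=p$.

The chain $(\Delta_t,\Theta_t)$ is Feller on a compact space, so the limit points of its time-averaged laws are invariant. As $\mathcal H$ is closed, we conclude that
$$\lim_{T\to\infty}\limsup_u\frac1T\sum_{t=1}^T\mathbb Q_u(\check\Delta_t\ne\Delta_t)=0. \tag{6.7}$$

*Step 4: the remaining parameters.* Let $g$ be bounded and measurable. Put $g_t=g((\Delta_j,R_j)_{t<j\le t+k})$, and define $\check g_t$ in the same way from $(\check\Delta,\check R)$.

Geometric ergodicity of the chain gives $|\mathbb E_0g_t-\mathbb E[g_t\mid\eta]|\le C\rho^t$. By ergodicity of the noise, $T^{-1}\sum_{t=1}^T\mathbb E[g_t\mid\eta]\to\mathbb Eg_0$ in $\mathbb P$-probability. By (6.6), this convergence also holds in $\mathbb Q_u$-probability, uniformly in $u$. With (6.7),
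$$\mathbb Eg_0=\lim_{T\to\infty}\limsup_u\ \mathbb E_{\mathbb Q_u}\Big[\frac1T\sum_{t=1}^T\check g_t\Big].$$
The right side depends only on $a$ and on the law of $Y$. The two representations therefore give the same law to the process $(\Delta,R)$.

This law determines $P$. It also determines $\mu$ and $f^2$, as the conditional mean and variance of $R_t$ given the chain. It then determines the law of the process $\eta_t=(R_t-\mu)/f$.

Finally, let $m$ and $m^*$ give the same $\mu$. The bounded sequence $(m-m^*)(\Delta_t)$ solves (1.1) with zero noise. Since $\Pi_k\to0$ almost surely, it vanishes, so $m=m^*$.

**Part (ii).** By Lemma 3, $Y_0\in L^q$. The process $Y$ is ergodic, because the chain is mixing and independent of the ergodic noise.

We check that its covariance matrices are nonsingular. Since $\mathbb E[X_t\mid\Delta]=0$, it suffices to do so for $X$. If they were singular, $X_t$ would almost surely be a fixed linear combination of finitely many past values. Every finite word has positive conditional probability given $\mathcal G_j$, so this relation would hold along both trajectories that define $d_t$. Then $d_t=0$ for all $t>j$, contradicting (6.4).

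Hence $(1-\sum_i\alpha_iB^i)(Y_t-\mathbb EY_0)$, once standardized, belongs to $\mathcal W_q$. This gives the one-regime representation.

Now let the noise be uncorrelated, and put $F_j(z)=\sum_{k\ge0}z^ke_1'\Pi_{j+k,j}$. The spectral density of $X$ at a point $z$ of the unit circle is
$$(2\pi)^{-1}\mathbb E|F_0(z)e_1f(\Delta_0)|^2.$$
Suppose that it vanishes at $z$. Then $F_j(z)e_1=0$ almost surely for all $j$. In the identity $F_j=e_1'+zF_{j+1}A(\Delta_{j+1})$, we may then replace the first row of $A(\Delta_{j+1})$ by zero. The resulting matrix is nilpotent and is annihilated on the left by $e_1'$. Iterating gives $F_0=e_1'$, a contradiction.

By (2.3), the density is rational. Adding the spectral density of $m(\Delta_t)$ shows that $Y$ has a continuous, positive, rational spectral density. Its spectral factorization gives a causal invertible ARMA representation. The innovation is an absolutely summable filter of $Y-\mathbb EY_0$, so after standardization it belongs to $\mathcal W_q$. ∎

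### 6.3. Sums over readable windows

From now on $(\mathbf B_0)$ holds. We write $Z_n\gtrsim z_n$ when $Z_n>0$ with probability tending to one and $z_n/Z_n=O_{\mathbb P}(1)$. The event
$$\mathcal E_n^0=\Big\{C_R\Big(1+\max_{|t|\le n}|\eta_t|\Big)\le b_n\Big\}$$
belongs to $\mathcal G_0$ and has probability tending to one.

Call an array $(F_t)_{t\in\mathcal T}$ *local* if $F_t=\Phi_t(\underline Y_t,\Delta_{t-p},\dots,\Delta_{t+L})$, where $\Phi_t$ is a $\mathcal G_0$-measurable random function that is bounded, and Lipschitz in its first argument, uniformly in $n$, $t$ and the outcome. The function $\Phi_t$ may depend on the noise in any measurable way.

**Lemma 5.** *(a) If $F_t\ge0$ is local and $\Sigma=\mathbb E_0\sum_tF_t$, then*
$$\sum_tF_t=\Sigma+O_{\mathbb P}\big(\sqrt{(1+\Sigma)\log n}\big).$$

*(b) Let $\xi_t$ be local with $\mathbb E[\xi_t\mid\mathcal G_t]=0$, and put $\Sigma=\mathbb E_0\sum_t\xi_t^2$. If $\Sigma/\log n\to\infty$ in probability, then $\sum_t\xi_t^2/\Sigma\to1$ in probability and $\sum_t\xi_t/\sqrt\Sigma\to\mathcal N(0,1)$ in law.*

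**Proof.** (a) Let $k=\lceil C\log n\rceil$ with $C$ large. Define $F_t^\flat$ by replacing $\underline Y_t$ with $\underline Y_t-\Pi_{t,t-k}\underline X_{t-k}$. By (2.1),
$$\mathbb E|F_t-F_t^\flat|\le C\sum_{i\ge k}\mathbb E\|\Pi_i\|^\beta\le n^{-2}.$$
Given $\mathcal G_0$, the variable $F_t^\flat$ depends only on the regimes in $(t-k,t+L]$. Uniform ergodicity of the chain gives
$$|\operatorname{Cov}_0(F_t^\flat,F_{t+j}^\flat)|\le C\rho^{(j-k-L)_+}\,\mathbb E_0F_t^\flat,\qquad j\ge0.$$
So $\operatorname{Var}_0\sum_tF_t^\flat\le Ck\,\mathbb E_0\sum_tF_t^\flat$, and Chebyshev's inequality applies.

(b) The first claim follows from (a). Since the windows are disjoint, $\xi_t\mathbf 1\{\Sigma\ge1\}/\sqrt\Sigma$ is a martingale difference array. Its largest term is bounded and tends to zero in probability, and its sum of squares tends to one in probability. These conditions imply asymptotic standard normality by McLeish (1974, Theorem 2.3). ∎

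**Lemma 6.** *For every $J$ there is $c_J>0$ with the following property. Let $v_1,\dots,v_J$ be unit vectors, and let $U_n/b_n\to\infty$ with $\log U_n=O(\log n)$. Put*
$$\Gamma_t=\big\{U_n\le|\underline Y_t|\le\sqrt{\lambda_n}\,U_n,\ \ \min_i|v_i'\underline Y_t|\ge c_J|\underline Y_t|\big\}.$$
*For every fixed integer $k$ and Borel set $E$ with $\mathbb P(\eta_0\in E)>0$,*
$$\sum_t\mathbb P_0(\Gamma_t)\,\mathbf 1\{\eta_{t+k}\in E\}\gtrsim nU_n^{-\kappa}.$$

**Proof.** The proportion of $t\in\mathcal T$ with $\eta_{t+k}\in E$ tends in probability to $\mathbb P(\eta_0\in E)$. Indeed, the indices $i^2\le j<(i+1)^2$ in the definition of $\mathcal T$ give a progression of step $L$ in the residue class $i$ modulo $L$. By the mean ergodic theorem for the $L$-th power of the shift, the frequency along this progression is, up to $o(1)$ in $L^1$, a random variable that depends only on the class. The $L$ classes receive asymptotically equal weights, and by ergodicity these $L$ variables have average $\mathbb P(\eta_0\in E)$.

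Ignore first the upper bound in $\Gamma_t$. On $\mathcal E_n^0\cap\{|\underline Y_{t-\ell}|>CU_n\}$, Lemma 1 and (6.2) show that the other conditions hold with probability at least $c$ given $\mathcal G_{t-\ell}$, for large $n$.

Call $t$ *bad* if $\mathbb P_0(|\underline Y_{t-\ell}|>CU_n)<c_\epsilon U_n^{-\kappa}$. By Lemma 4, each $t\ge C_\epsilon\log n$ is bad with probability at most $\epsilon$. With probability at least $1-\sqrt\epsilon-o(1)$, the proportion of bad dates is therefore at most $2\sqrt\epsilon$. For $\epsilon$ small compared with $\mathbb P(\eta_0\in E)^2$, a fixed fraction of the dates are then not bad and satisfy $\eta_{t+k}\in E$. This gives the lower bound.

Restoring the upper bound in $\Gamma_t$ removes a sum whose expectation is at most $Cn(\sqrt{\lambda_n}U_n)^{-\kappa}$, by Lemma 3. This is $o(nU_n^{-\kappa})$. ∎

### 6.4. Proof of Theorem 2

*The pilot estimates.* By stationarity, for this part of the proof we may let (2.4) run over $0<t\le n$. Put $U_n=(n/\log^2n)^{1/\kappa}$. By $(\mathbf B_0)$, $b_n/U_n$ tends to zero polynomially fast.

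Take a finite $c_K/4$-net of the unit sphere. For $v_1,\dots,v_K$ in the net and $s\in\mathcal S$, the array
$$F_t=\mathbf 1\{\Delta_{t+1}=s\}\;\chi\Big(\frac{2|\underline Y_t|}{U_n}\Big)\prod_{i=1}^K\chi\Big(\frac{2|v_i'\underline Y_t|}{c_K|\underline Y_t|}\Big)$$
is local. Lemma 6 gives $\mathbb E_0\sum_tF_t\gtrsim\log^2n$. By Lemma 5, $\sum_tF_t>0$ with probability tending to one.

With probability tending to one, the following therefore holds. For every $s$ and *all* unit vectors $v_1,\dots,v_K$, some $t\in\mathcal T$ satisfies $\Delta_{t+1}=s$ and $\min_i|v_i'\underline Y_t|\ge c_KU_n/8$.

On $\mathcal E_n^0$ the true coefficients satisfy (2.4), so $\hat K\le K$. Fix $s$ and take for the $v_i$ the directions of the vectors $\tilde a(i)-a(s)$, completing the list arbitrarily. At the corresponding date, (2.4) gives $|(\tilde a(i)-a(s))'\underline Y_t|\le2b_n$ for some $i$. Hence
$$\min_i|\tilde a(i)-a(s)|\le16b_n/(c_KU_n).$$
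Since the $a(s)$ are distinct, $\hat K=K$ for large $n$.

We return to the original dates. There is an event $\mathcal E_n\in\mathcal G_0$, contained in $\mathcal E_n^0$ and of probability tending to one, on which $\hat K=K$ and, after relabelling, $\max_s|\tilde a(s)-a(s)|\le\lambda_n^{-2}$. We set $\omega_t=0$ outside $\mathcal E_n$, which affects none of the limits.

*Exact decoding.* If $\omega_t>0$, then $\tilde D(\underline Y_t)>u_n$ and $cu_n\le|\underline Y_t|\le2\lambda_nu_n$. For $0\le k<L$ and $w=\Delta_{t+1}\dots\Delta_{t+k}$, (6.2) gives
$$|\underline Y_{t+k}-\tilde A_w\underline Y_t|\le C(b_n+\lambda_n^{-1}u_n)\le Cb_n.$$
At time $t+k+1$, the pilot residual is thus at most $Cb_n$ in absolute value for the true regime, and at least $u_n-Cb_n$ for any other. For large $n$, every window of positive weight is decoded without error.

*Counting windows.* Lemma 3 gives
$$\mathbb E\sum_t\omega_t\le CN_n. \tag{6.8}$$
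Apply Lemma 6 to the directions of the nonzero vectors $A_w'(a(s)-a(s'))$, $|w|<L$, with $U_n$ a large constant multiple of $u_n$. On $\Gamma_t\cap\mathcal E_n$ we then have $D(\underline Y_t)\ge c|\underline Y_t|$ and $\omega_t=1$ for large $n$. Moreover
$$\sum_t\mathbb P_0(\Gamma_t)\mathbf 1\{\eta_{t+k}\in E\}\gtrsim N_n\qquad\text{whenever }\mathbb P(\eta_0\in E)>0. \tag{6.9}$$
By $(\mathbf B_0)$, $N_n$ grows polynomially in $n$.

*The transition matrix.* By (6.9) and Lemma 5, $\sum_tI_t(r)\gtrsim N_n$. The variables $I_t(r)(\mathbf 1\{\Delta_{t+2}=s\}-p_{rs})$ are martingale differences. By (6.8), their sum is $O_{\mathbb P}(\sqrt{N_n})$. This gives the rate for $\hat P$.

*The autoregressive coefficients.* Let $\Xi_t$ be the event that the true word of the window has the form (2.5). We have $\mathbb P(\Xi_t\mid\mathcal G_t)\ge c$. Given $\mathcal G_t$ and $\Xi_t$, the words $V$ and $V^\circ$ are independent Markov bridges from $s$ to $s$. They have the same fixed law, which charges every word. Hence
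$$\mathbb E[h_t\mid\mathcal G_t]=0.$$
On $\Xi_t$, the residual at time $t+2p+2$ equals
$$\varepsilon_t=\mu(s^{p+1})+f(s)\eta_{t+2p+2},$$
which is $\mathcal G_0$-measurable. Thus $\hat a(s)-a(s)=\hat H^{-1}M$, where $M=\sum_th_t\varepsilon_t$ is a sum of martingale differences whatever the dependence of the noise. We have
$$|h_t\varepsilon_t|\le C\omega_t/\lambda_n,\qquad|h_t||\underline Y_{t+2p+1}|\le C\omega_t. \tag{6.10}$$
By (6.8), $M=O_{\mathbb P}(\sqrt{N_n}/\lambda_n)$.

It remains to bound $\hat H^{-1}$. For fixed $x$, let $\Psi(x)=\operatorname{Var}(G_Vx)$ under the bridge law. By (6.2),
$$\mathbb E[h_t\underline Y_{t+2p+1}'\mid\mathcal G_t]=\omega_t\big\{\mathbb P(\Xi_t\mid\mathcal G_t)\,\Psi(\underline Y_t/|\underline Y_t|)+O(\lambda_n^{-1})\big\}.$$
Changing the $j$-th letter of $v=s^p$ to some $s'\ne s$ changes $G_vx$ by
$$\big\{(a(s')-a(s))'A(s)^jx\big\}\,A(s)^{2p-j}e_1,\qquad 1\le j\le p.$$
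These $p$ vectors form a basis when $D(x)>0$. By compactness, $\Psi$ is uniformly positive definite on $\{|x|=1,\ D(x)\ge c\}$. It is positive semidefinite everywhere.

By (6.8) and (6.9), the matrix $H=\mathbb E_0\hat H$ therefore satisfies $\min_{|y|=1}y'Hy\gtrsim N_n$. Apply Lemma 5 to the positive and negative parts of the entries of $h_t\underline Y_{t+2p+1}'$, which are local. This gives
$$\hat H-H=O_{\mathbb P}(\sqrt{N_n\log n}),\qquad\|H^{-1}\|+\|\hat H^{-1}\|=O_{\mathbb P}(N_n^{-1}). \tag{6.11}$$
Hence $\hat a(s)-a(s)=O_{\mathbb P}(\lambda_n^{-1}N_n^{-1/2})$.

*Volatilities and levels.* Let $\bar e$ and $\bar v$ be the weighted mean and variance of $\eta_{t+p+2}$ with weights $I_t(r)$. For small $c$, both $\{\eta_0>c\}$ and $\{\eta_0<-c\}$ have positive probability. By (6.8), (6.9) and Lemma 5, each of the two corresponding sets of dates carries a fraction $\gtrsim1$ of the total weight. Hence $\bar v\gtrsim1$.

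Let $p_w$ be the probability of the word $w$ after the regime $r$. For $j=0,1,2$, the martingale property and (6.8) give
$$\sum_tI_t(r)\big(\mathbf 1\{\Delta_{t+2}\dots\Delta_{t+p+2}=w\}-p_w\big)\eta_{t+p+2}^j=O_{\mathbb P}(b_n^j\sqrt{N_n}).$$
On windows of positive weight, replacing $a(s)$ by $\hat a(s)$ changes the residuals by $O_{\mathbb P}(u_nN_n^{-1/2})$, uniformly. For $w$ ending in $s$, it follows that
$$\hat\mu(w)=\mu(w)+f(s)\bar e+O_{\mathbb P}(u_nN_n^{-1/2}),\qquad\hat v(w)=f(s)^2\bar v+O_{\mathbb P}(u_n^2N_n^{-1/2}).$$
Under $(\mathbf B_4)$ the last error tends to zero, and taking ratios completes the proof of Theorem 2. The formula in Theorem 4 follows from
$$\mu(s^{p+1})-\mu(s's^p)=a_p(s)\{m(s')-m(s)\}.$$
∎

### 6.5. Proof of Theorem 3

Let $g$ be a nonconstant function on $\mathcal S$, with mean $\bar g$ and variance $\sigma_g^2$ under $p_r$. The array $\xi_t=I_t(r)\{g(\Delta_{t+2})-\bar g\}$ is local and conditionally centered. By (6.9),
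$$\mathbb E_0\sum_t\xi_t^2=\sigma_g^2\,\mathbb E_0\sum_tI_t(r)^2\gtrsim N_n .$$
The two parts of Lemma 5 give
$$\sqrt{\hat n_r}\sum_sg(s)(\hat p_{rs}-p_{rs})=\frac{\sum_t\xi_t}{(\sum_tI_t(r)^2)^{1/2}}\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma_g^2).$$
The Cramér–Wold device proves the first claim.

For the second, put $\Sigma=\mathbb E_0\sum_th_th_t'\varepsilon_t^2$. On $\Gamma_t\cap\mathcal E_n$, the lower bound on $\Psi$ gives
$$\mathbb E[h_th_t'\mid\mathcal G_t]\ge c(\lambda_nu_n)^{-2}I .$$
Since $\mathbb P(|\varepsilon_0|>c)>0$ for small $c$, (6.9) shows that the least eigenvalue of $\Sigma$ is $\gtrsim N_n/(\lambda_nu_n)^2$. Under $(\mathbf B_2)$ this grows polynomially in $n$.

Let $y=(H')^{-1}z$ and $\hat y=(\hat H')^{-1}z$. The vector $y$ is $\mathcal G_0$-measurable. By (6.11), $|\hat y-y|=|y|\,O_{\mathbb P}(\sqrt{\log n/N_n})$. Hence
$$z'(\hat a(s)-a(s))=\hat y'M=\sum_ty'h_t\varepsilon_t+|y|\,O_{\mathbb P}(\sqrt{\log n}).$$
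Next, $z'\hat\Omega_sz=\sum_t(\hat y'h_t\hat\varepsilon_t)^2$. By the triangle inequality and (6.10),
$$\Big|(z'\hat\Omega_sz)^{1/2}-\Big(\sum_t(y'h_t\varepsilon_t)^2\Big)^{1/2}\Big|\le C\big(|\hat y-y|+|\hat y||\hat a(s)-a(s)|\big)\Big(\sum_t\omega_t\Big)^{1/2}.$$
By (6.8), the right side is $|y|\,O_{\mathbb P}(\sqrt{\log n})$. Both remainders are negligible compared with $(y'\Sigma y)^{1/2}$. Lemma 5(b), applied to $\xi_t=y'h_t\varepsilon_t/|y|$, completes the proof. ∎
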